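# On the Number of Distances Needed to Identify Latent Spatial Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guerrier and Molinari (2016) studied the identifiability of sums of Exponential covariance models, and of sums of Gaussian ones, through the rank of a Jacobian matrix. We determine how far their result extends to a sum of $N_1\ge1$ Exponential and $N_2$ Gaussian models, with $N_1,N_2$ known and $p=2N_1+2N_2$ unknown variances and ranges. For any $p$ distinct distances, the Jacobian of the covariance is nonsingular on the whole parameter space. Nevertheless, the largest number of parameter vectors sharing these $p$ covariances is exactly $\binom{N_1+N_2}{N_1}$, and it is attained on an open set. One more distance identifies almost every parameter vector. A set of distances identifies all parameter vectors if and only if it has at least $2N_1+4N_2$ elements, however these are placed. The results extend to powered exponential models with known exponents whose consecutive ratios are integers, and this condition is also necessary for the Jacobian to be nonsingular for all numbers of components.

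## 1. Introduction

A moment estimator can only recover a parameter that is determined by the moments it uses. For an isotropic spatial model with covariance function $C_{\boldsymbol\theta}$ and $\boldsymbol\theta\in\mathbb R^p$, these moments are typically the covariances at finitely many distances $0\le d_1<\dots<d_m$, which we call the *design*. The question is then whether

$$\boldsymbol\varphi(\boldsymbol\theta)=[C_{\boldsymbol\theta}(d_k)]_{k=1,\dots,m}$$

is an injective function of $\boldsymbol\theta$.

Guerrier and Molinari (2016) considered this question for *latent* models, that is, sums of independent unobserved processes. Their Theorem 2.2 covers sums whose components are all Exponential or all Gaussian, and its proof uses $m=p$ distances. Kim and Lee (2021) likewise proved that four distances identify a sum of two Gaussian models, and gave an example in which three do not. Neither work covers a sum containing both kinds of component, which is the natural model for a field with a rough part and a smooth part. Chen et al. (2023) do study sums of Matérn models of different smoothness, but through the equivalence of Gaussian measures, which is a different notion of identifiability.

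Guerrier and Molinari pass from full rank of the Jacobian $\mathbf A(\boldsymbol\theta)=\partial\boldsymbol\varphi(\boldsymbol\theta)/\partial\boldsymbol\theta^T$ to injectivity by a mean value expansion, their equation (2.1). This step is known to fail for general maps (Gale and Nikaido, 1965). We show that it fails as soon as their two spatial models are added together, and we measure the failure exactly. For $N_1\geq 1$ Exponential and $N_2\ge1$ Gaussian components, and for every design, the results are as follows.

| Number of distances | Behaviour of $\boldsymbol\varphi$ |
|---|---|
| $m=2N_1+2N_2$ | Jacobian nonsingular everywhere; largest number of preimages exactly $\binom{N_1+N_2}{N_1}$ |
| $2N_1+2N_2<m<2N_1+4N_2$ | Almost every parameter identified, but not every one |
| $m\ge 2N_1+4N_2$ | Injective |

Their Theorem 2.2 itself remains true, being the one-type case of Theorem 2.3 below.

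The proofs borrow several ideas. We use Descartes' rule of signs (Pólya and Szegő, 1976) and the product formula of Williams (1977) for stable laws of index $1/n$. The special role of these indices in total positivity is described by Simon (2016). Our zero count is a dual form of the one used by Kalai, Moitra and Valiant (2010) for mixtures of normal densities, and the lower bound is a patchworking construction in the spirit of Viro (1984).

The count of preimages is analogous to the theory of Gaussian quadrature with nodes of different multiplicities (Bojanov, Braess and Dyn, 1986). There, all nodes lie on one moment curve, whereas here each type of component has its own curve. For mixtures of normal distributions, Lindberg, Améndola and Rodriguez (2021) bound the number of complex solutions of polynomial moment equations. Our count is of admissible real solutions, and the equations need not be polynomial.

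Section 2 states the results, Section 3 gives their consequences for estimation together with an example, and Section 4 concludes. The proofs are in Appendix A.

## 2. Injectivity of Mixed Covariance Models

We use the following components, each with a variance $w>0$ and a rate $s>0$.

(S1) *Exponential model*, with covariance $w\exp(-sd)$.

(S2) *Gaussian model*, with covariance $w\exp(-sd^2)$.

(S3) *Powered exponential model*, with covariance $w\exp(-sd^{c})$ for a known $c\in(0,2]$.

The usual range parameter is $\phi=s^{-1/c}$. Fix exponents $0<c_1<\dots<c_r\le2$, and say that a component has *type* $\ell$ if its exponent is $c_\ell$. Let $\mathbf N=(N_1,\dots,N_r)$ be a vector of nonnegative integers with sum $K\ge1$. The sum of $K$ independent components, $N_\ell$ of which have type $\ell$, has covariance

$$C_{\boldsymbol\theta}(d)=\sum_{\ell=1}^r\sum_{i=1}^{N_\ell}w_{\ell i}\exp(-s_{\ell i}d^{c_\ell}).$$

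The parameter space $\boldsymbol\Theta_{\mathbf N}\subset\mathbb R^{2K}$ is defined by $w_{\ell i}>0$ and $0<s_{\ell1}<\dots<s_{\ell N_\ell}$. It is open and convex, and the ordering excludes any ambiguity due to relabelling. Our one condition on the exponents is the following.

**(C1)** The ratio $c_{\ell+1}/c_\ell$ is an integer for every $\ell<r$.

Sums of (S1) and (S2) models satisfy it, with $(c_1,c_2)=(1,2)$. We begin with the Jacobian.

**Theorem 2.1.** *Under Condition (C1), $\mathbf A(\boldsymbol\theta)$ has rank $2K$ for every $\mathbf N$, every design with $m\ge2K$ and every $\boldsymbol\theta\in\boldsymbol\Theta_{\mathbf N}$. If Condition (C1) fails, there is an $\mathbf N$ such that, for every design with $m=2K$, the matrix $\mathbf A(\boldsymbol\theta)$ is singular at some $\boldsymbol\theta\in\boldsymbol\Theta_{\mathbf N}$.*

The proof is in Appendix A.2. Under (C1) and with $m=2K$, the map $\boldsymbol\varphi$ is therefore a local diffeomorphism on a convex set. The next theorem gives the number of times it can take the same value. Write

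$$M_{\mathbf N}=\frac{K!}{N_1!\cdots N_r!}.$$

**Theorem 2.2.** *Assume Condition (C1) and take any design with $m=2K$.*

1. *For every $\mathbf y\in\mathbb R^{2K}$, the equation $\boldsymbol\varphi(\boldsymbol\theta)=\mathbf y$ has at most $M_{\mathbf N}$ solutions in $\boldsymbol\Theta_{\mathbf N}$.*
2. *It has exactly $M_{\mathbf N}$ solutions for every $\mathbf y$ in an open convex cone $\mathcal C$ that depends only on $c_1$ and the design. This cone contains the covariance vector of every sum of $K$ components of type $1$ with distinct rates.*

The proof is in Appendix A.3. To illustrate, take any sum of $K$ Exponential models with distinct ranges and record its covariance at any $2K$ distances. Summing the binomial coefficients, exactly $2^K$ latent models with $K$ components, each Exponential or Gaussian, reproduce these values.

We next determine how many distances remove the ambiguity.

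**Theorem 2.3.** *Let $N_1\ge1$, and put*

$$m^*=2N_1+4(N_2+\dots+N_r).$$

1. *For arbitrary exponents and every design with $m<m^*$, the map $\boldsymbol\varphi$ is not injective on $\boldsymbol\Theta_{\mathbf N}$.*
2. *Under Condition (C1), it is injective for every design with $m\ge m^*$.*
3. *Under Condition (C1), for every design with $m\ge2K+1$, Lebesgue almost every $\boldsymbol\theta\in\boldsymbol\Theta_{\mathbf N}$ is the only preimage of $\boldsymbol\varphi(\boldsymbol\theta)$.*

The proof is in Appendix A.4. Under (C1), each component of the roughest type thus requires two distances, and every other component requires four.

**Remark 2.1.** *Part 1 concerns the full parameter space. The pairs constructed in its proof have short ranges, so prior bounds on the ranges may lower the threshold.*

## 3. Consequences for Extremum Estimators

### 3.1. MLE and GMM Estimators

Suppose that independent copies of a centred Gaussian field with covariance $C_{\boldsymbol\theta_0}$ are observed at a fixed finite set of sites. The design consists of the distinct distances between sites, zero included. Let $\hat{\boldsymbol\varphi}$ be the vector of sample covariances, averaged over pairs of sites at equal distance. We consider the Maximum Likelihood Estimator (MLE) and the Generalized Method of Moments (GMM) estimator. The latter minimizes

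$$(\hat{\boldsymbol\varphi}-\boldsymbol\varphi(\boldsymbol\theta))^T\mathbf W(\hat{\boldsymbol\varphi}-\boldsymbol\varphi(\boldsymbol\theta))\tag{3.1}$$

for a fixed positive definite matrix $\mathbf W$.

**Corollary 3.1.** *Assume Condition (C1) and $N_1\ge1$, and let the number of copies tend to infinity. If $m\ge m^*$, both estimators are consistent when computed over any compact subset of $\boldsymbol\Theta_{\mathbf N}$ containing $\boldsymbol\theta_0$. If $m<m^*$, no estimator is consistent at every $\boldsymbol\theta_0\in\boldsymbol\Theta_{\mathbf N}$.*

The proof is in Appendix A.5. For one Exponential and one Gaussian component there are four parameters and $m^*=6$. A $3\times3$ square grid has six distances and identifies the model, while a $2\times3$ grid has five and does not.

For a single field on a growing grid, the likelihood involves more and more distances, so this obstruction disappears for the MLE. It remains for a GMM estimator restricted to a fixed design, because (3.1) takes the same value at all preimages of a covariance vector, whatever the data.

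### 3.2. Numerical Example

The ambiguity of Theorem 2.2 occurs at ordinary parameter values. Let $z_d=0.95^{d^2}-0.1^{d^2}$, and let $x_+>x_-$ be the roots of

$$x^2-\frac{z_2}{z_1}x+\Big(\frac{z_2}{z_1}\Big)^2-\frac{z_3}{z_1}=0 .$$

Put $w=z_1/(x_+-x_-)$. Then $x_++x_-=z_2/z_1$ and $x_+^2+x_+x_-+x_-^2=z_3/z_1$, which gives the exact identity

$$w\,x_+^{d}+0.1^{d^2}=w\,x_-^{d}+0.95^{d^2},\qquad d=0,1,2,3 .$$

Numerically, $x_+\approx0.70921$, $x_-\approx0.24892$ and $w\approx1.84665$. The two sides are the following models.

| Exponential range | Gaussian range | $C(0)$ | $C(1)$ | $C(2)$ | $C(3)$ | $C(4)$ |
|---|---|---|---|---|---|---|
| 2.910 | 0.659 | 2.8467 | 1.4097 | 0.9289 | 0.6587 | 0.4672 |
| 0.719 | 4.415 | 2.8467 | 1.4097 | 0.9289 | 0.6587 | 0.4472 |

The first attributes the long-range dependence to the rough component, and the second to the smooth one. By Theorem 2.1 the Jacobian for the distances $0,1,2,3$ is nonsingular everywhere, and by Theorem 2.2 there is no third solution.

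## 4. Conclusion

When all components have the same exponent, as many distances as parameters identify a latent spatial model. Once two exponents are present, this is false for every design. For sums of $N_1\ge1$ Exponential and $N_2$ Gaussian models, the correct number of distances is $2N_1+4N_2$. With only $2N_1+2N_2$ distances there can be as many as $\binom{N_1+N_2}{N_1}$ exact fits, and no more, although the rank condition holds everywhere. When Condition (C1) fails, the lower bound $m^*$ still holds, but we have not determined the exact threshold.

## Appendix A: Proofs

### A.1. Counting zeros

Put $\boldsymbol\gamma_\ell(s)=[\exp(-sd_k^{c_\ell})]_{k=1,\dots,m}$. For $\mathbf u\in\mathbb R^m$, define

$$P_\ell(s)=\mathbf u^T\boldsymbol\gamma_\ell(s),\qquad \ell=1,\dots,r.$$

All these functions equal $\sum_ku_k$ at $s=0$. A *node* is a pair $(\ell,s)$ with $s>0$, so that each $\boldsymbol\theta\in\boldsymbol\Theta_{\mathbf N}$ has $K$ distinct nodes. We say that $\mathbf u$ *touches* $(\ell,s)$ if $P_\ell(s)=P_\ell'(s)=0$. The columns of $\mathbf A(\boldsymbol\theta)$ are $\boldsymbol\gamma_\ell(s_{\ell i})$ and $w_{\ell i}\boldsymbol\gamma_\ell'(s_{\ell i})$. Hence $\mathbf u^T\mathbf A(\boldsymbol\theta)=\mathbf 0$ exactly when $\mathbf u$ touches all nodes of $\boldsymbol\theta$.

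For a real analytic function $F$ on $(0,\infty)$, let $Z(F)$ be its number of zeros there, counted with multiplicity, and let $S(F)$ be its number of sign changes. We use two classical consequences of Rolle's theorem (Pólya and Szegő, 1976, Part V, Chapter 1).

**(D1)** A nontrivial linear combination of $n$ distinct real exponential functions has at most $n-1$ real zeros, counted with multiplicity.

**(D2)** Let $h$ be analytic with finitely many zeros on $(0,\infty)$. If $\hat h(t)=\int_0^\infty h(v)e^{-tv}dv$ converges absolutely for all $t>0$, then $Z(\hat h)\le S(h)$.

If moreover $h$ is integrable and $\int_0^\infty h=0$, then

$$Z(\hat h)\le S(h)-1.\tag{A.1}$$

Indeed, $H(v)=\int_0^vh$ tends to zero at both $0$ and $\infty$, so it has at most $S(h)-1$ distinct zeros in between. Since $\hat h(t)=t\hat H(t)$, it suffices to apply (D2) to $H$.

**Lemma A.1.** *Assume Condition (C1). Let $\mathbf u\ne\mathbf 0$ have its first $j\ge0$ coordinates equal to zero. Let $\epsilon\in\{0,1\}$, where $\epsilon=1$ is allowed only if $\sum_ku_k=0$. Then*

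$$0\le S(P_1)\le Z(P_1)\le S(P_2)\le\dots\le S(P_r)\le Z(P_r)\le m-1-j-\epsilon.\tag{A.2}$$

*If $\epsilon=1$ and $P_\ell'(0)=0$, the inequality immediately to the right of $Z(P_\ell)$ is strict.*

*Proof.* The assertions about $Z(P_r)$ follow from (D1), taking the zero at $s=0$ into account. We proceed by downward induction on $\ell$.

Let $n=c_{\ell+1}/c_\ell\ge2$, and let $G_a$ denote independent Gamma variables with shape $a$ and unit scale. Williams' formula is

$$e^{-z}=\mathbb E\exp\Big(-\frac{(z/n)^n}{G_{1/n}G_{2/n}\cdots G_{(n-1)/n}}\Big),\qquad z\ge0.\tag{A.3}$$

It can be checked from Gauss's multiplication formula: as functions of $z^n$, both sides have Mellin transform $\lambda\mapsto n\Gamma(n\lambda)$. For bounded $F$, define

$$T_aF(t)=\mathbb E F(t/G_a)=\frac{t^a}{\Gamma(a)}\int_0^\infty F(1/v)v^{a-1}e^{-tv}dv .$$

If $F$ is also analytic with finitely many zeros, then $T_aF$ is bounded and analytic, and $Z(T_aF)\le S(F)$ by (D2).

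Take $F=T_{2/n}\cdots T_{(n-1)/n}P_{\ell+1}$, with $F=P_{\ell+1}$ when $n=2$. Then $S(F)\le S(P_{\ell+1})$, and (A.3) gives

$$P_\ell(s)=T_{1/n}F\big((s/n)^n\big)=\frac{s}{n\Gamma(1/n)}\,\hat h\big((s/n)^n\big),\qquad h(v)=F(1/v)v^{1/n-1}.\tag{A.4}$$

Therefore $Z(P_\ell)\le S(h)\le S(P_{\ell+1})$.

Suppose now that $\epsilon=1$, and let $b=3/(2n)<1$. On $[0,\infty)$ the function $P_{\ell+1}$ is bounded, Lipschitz and zero at the origin, so $|P_{\ell+1}(t)|$ is at most a constant times $t^b$. The same holds for $F$, because $\mathbb EG_a^{-b}<\infty$ for $a\ge2/n$. Hence $h$ is integrable, and (A.4) shows that $P_\ell'(0)$ is a positive multiple of $\int_0^\infty h$. If it vanishes, (A.1) gives the strict inequality. $\square$

**Lemma A.2.** *In the setting of Lemma A.1, suppose that $\mathbf u$ touches $q$ distinct nodes. Then*

$$2q+j+\epsilon\le m-1 .$$

*If equality holds, then $u_{j+1}\ne0$ and $u_{j+1}P_1\ge0$ on $(0,\infty)$. If equality holds and $\epsilon=1$, then also $u_{j+1}P_\ell'(0)>0$ for every $\ell$.*

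*Proof.* If $q_\ell$ of the nodes have type $\ell$, then

$$Z(P_\ell)-S(P_\ell)\ge2q_\ell.\tag{A.5}$$

Together with (A.2), this gives the inequality.

In the case of equality, $u_{j+1}\neq0$, since otherwise $j$ could be increased. Moreover, each inequality (A.5) is an equality, and so is every other inequality in (A.2). Thus $S(P_1)=0$, every $S(P_\ell)$ is even, and $P_\ell'(0)\ne0$ if $\epsilon=1$. For large $s$, each $P_\ell(s)$ has the sign of $u_{j+1}$. Since $S(P_\ell)$ is even, it has the same sign for small $s>0$. The remaining claims follow. $\square$

We also use a standard consequence of the contraction principle.

**(P)** Let $F_n$ and $F$ map a neighbourhood of $\mathbf x\in\mathbb R^k$ to $\mathbb R^k$, with $F_n\to F$ in $C^1$. Suppose that $F(\mathbf x)=\mathbf 0$ and $DF(\mathbf x)$ is invertible. Then there is a ball around $\mathbf x$ in which $F_n$ has exactly one zero for all large $n$, and this zero tends to $\mathbf x$. The index $n$ may be real.

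### A.2. Proof of Theorem 2.1

Assume (C1) and keep only the first $2K$ distances. A nonzero $\mathbf u$ with $\mathbf u^T\mathbf A(\boldsymbol\theta)=\mathbf 0$ would touch $K$ nodes, which contradicts Lemma A.2.

For the converse, choose two consecutive exponents whose ratio is not an integer. Relabel them $c_1<c_2$ and use no components of other types. Put $\kappa=c_1/c_2$, $x_k=d_k^{c_2}$, $N_1=N_2=N$ and $n=2N$, where $N$ will be chosen below. Since $\boldsymbol\Theta_{\mathbf N}$ is connected, it suffices to show that $\det\mathbf A$ takes both signs.

Take unit variances and rates $s_{1i}=i\delta$, $s_{2i}=b+i\delta$, with $b>0$. Within each type, replace the columns by the confluent divided differences of $\boldsymbol\gamma_\ell$ at the doubled rates. As $\delta\downarrow0$, this gives

$$\det\mathbf A=\delta^{e}\big(c\,D(b)+o(1)\big),$$

where $e$ and $c\neq0$ do not depend on $b$. Here $D(b)$ is the determinant of the values at $x_1,\dots,x_{2n}$ of the functions

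$$x^{i\kappa}\quad(0\le i<n),\qquad x^{i}e^{-bx}\quad(0\le i<n),$$

in this order. Recall that a generalized Vandermonde determinant $\det[x_k^{\mu_i}]$ with increasing points and exponents is positive. This includes the case in which the first point and the first exponent are both zero.

*Large $b$.* Expand $D(b)$ along its last $n$ columns. The dominant term pairs these columns with the first $n$ rows. Both of its minors are positive and $n$ is even, so $D(b)>0$.

*Small $b$.* Put $z=bx$. After positive rescalings of rows and columns, the functions are $z^{i\kappa}e^z$ and $z^i$, for $0\le i<n$. Let $e_0<\dots<e_{h-1}$ be the integers among the exponents $i\kappa$. They are all smaller than $n$. Use the last $n$ columns to remove the terms of degree less than $n$ from each $z^{e_j}e^z$. The coefficients of $z^n,\dots,z^{n+h-1}$ in these $h$ columns form the matrix

$$\mathbf B=\big[1/(n+i-e_j)!\big]_{0\le i,j<h}.$$

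After column $j$ is multiplied by $(n+h-1-e_j)!$, row $i$ is a monic polynomial of degree $h-1-i$ in $-e_j$. Hence $\det\mathbf B$ is a positive multiple of $\prod_{j<j'}(e_{j'}-e_j)>0$. Multiplying these $h$ columns on the right by $\mathbf B^{-1}$ therefore preserves the sign of the determinant, and makes their leading terms $z^n,\dots,z^{n+h-1}$.

Every column now has the form $z^\mu(1+O(z))$, with distinct exponents $\mu$, the smallest being zero. For small $b$, the sign of $D(b)$ is thus the sign of the permutation that sorts these exponents. Each column with $i\kappa\in\mathbb Z$ has $n$ inversions with the last block, an even number. A column with $i\kappa\notin\mathbb Z$ has $\lceil i\kappa\rceil$ inversions with the last block, and

$$\nu_i=\#\{0\le i'<i:\ i'\kappa\in\mathbb Z\}$$

inversions with earlier columns. The sign is therefore

$$\sigma(N)=\prod_{0\le i<2N,\ i\kappa\notin\mathbb Z}(-1)^{\lceil i\kappa\rceil+\nu_i},$$

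which does not depend on the design.

Since $1/\kappa$ is not an integer, $\sin(\pi/\kappa)\neq 0$. The positive multiples of $\pi/\kappa$ come arbitrarily close to both $\pm\pi/\kappa$ modulo $2\pi$, so $\sin(\pi j/\kappa)>0$ for some integer $j\ge1$. Thus $2L<j/\kappa<2L+1$ for some integer $L\ge1$, and

$$j-1<2L\kappa<j<(2L+1)\kappa<j+1 .$$

It follows that $\nu_{2L}=\nu_{2L+1}$ and $\sigma(L+1)=-\sigma(L)$. Choose $N\in\{L,L+1\}$ with $\sigma(N)=-1$. Then $D$ takes both signs, and so does $\det\mathbf A$. $\square$

### A.3. Proof of Theorem 2.2

The idea is to increase $y_1$ while keeping the other coordinates fixed. For almost every $\mathbf y$ no solution is lost along the way. In the limit, one component absorbs the first two coordinates and leaves a problem with $K-1$ components.

We use induction on $K$, for all designs at once. For $K=0$ the parameter space and $\mathbb R^0$ are single points, and $M_{\mathbf 0}=1$. When $N_\ell\ge1$, let $\mathbf N^{(\ell)}$ be $\mathbf N$ with $N_\ell$ decreased by one, so that

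$$M_{\mathbf N}=\sum_{\ell:\,N_\ell\ge1}M_{\mathbf N^{(\ell)}}.\tag{A.6}$$

Write $\mathbf e_k$ for the coordinate vectors and $\mathbf 1$ for the vector of ones. Define

$$\mathcal C=\{\mathbf y\in\mathbb R^{2K}:\ \mathbf u^T\mathbf y>0\text{ whenever }\mathbf u\ne\mathbf 0\text{ and }P_1\ge0\text{ on }(0,\infty)\}.$$

This cone is convex. It is open because the unit vectors $\mathbf u$ with $P_1\ge0$ form a compact set. It has three further properties.

- It contains every sum of $K$ components of type $1$ with distinct rates. Otherwise some nonnegative $P_1$ would vanish at all $K$ rates, and $\mathbf u\neq\mathbf 0$ would touch $K$ nodes.
- If $\mathbf y\in\mathcal C$ and $t\ge0$, then $\mathbf y+t\mathbf e_1\in\mathcal C$, since $P_1\ge0$ forces $u_1\ge0$.
- If $\mathbf y\in\mathcal C$, then $(y_3,\dots,y_{2K})$ lies in the cone of the design $d_3,\dots,d_{2K}$. To see this, take $u_1=u_2=0$.

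*Step 1: limits of models.* Let $a\in\{1,2\}$, and consider a sequence in $\boldsymbol\Theta_{\mathbf N}$ whose covariances at $d_a,\dots,d_{2K}$ converge. Write each component as $v\exp(-s(d^{c_\ell}-d_a^{c_\ell}))$. The values $v$ are bounded, so along a subsequence each $v$ converges in $[0,\infty)$ and each $s$ converges in $[0,\infty]$. After discarding zero terms and merging like terms, the limit on the coordinates $a,\dots,2K$ is

$$\sum_{i=1}^qw_i\boldsymbol\gamma_{\ell_i}(s_i)+\alpha\mathbf 1+\tau\mathbf e_a,\qquad q+\mathbb 1_{\alpha>0}+\mathbb 1_{\tau>0}\le K.\tag{A.7}$$

Here the nodes are distinct and $w_i>0$. The coefficient $\alpha\ge0$ comes from rates tending to $0$, and $\tau\ge0$ from rates tending to $\infty$. If $q=K$, the subsequence converges in $\boldsymbol\Theta_{\mathbf N}$.

*Step 2: the number of solutions is constant on $\mathcal C$.* Take $a=1$ in Step 1, and suppose that the limit $\mathbf y$ lies in $\mathcal C$ while $q<K$. Put $\epsilon=\mathbb 1_{\alpha>0}$ and $j=2K-1-2q-\epsilon$. Then $j\ge0$, and $j\ge1$ if $\tau>0$.

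Choose $\mathbf u\ne\mathbf 0$ that touches the $q$ nodes, has its first $j$ coordinates zero, and satisfies $\mathbf u^T\mathbf 1=0$ if $\epsilon=1$. This is possible because there are only $2K-1$ homogeneous linear conditions. By Lemma A.2 we may choose the sign of $\mathbf u$ so that $P_1\ge0$. But $\mathbf u^T\mathbf y=0$ by (A.7), a contradiction.

Hence $\boldsymbol\varphi:\boldsymbol\varphi^{-1}(\mathcal C)\to\mathcal C$ is proper. It is a local diffeomorphism by Theorem 2.1, so the number of preimages is finite and locally constant. It is constant because $\mathcal C$ is connected.

*Step 3: solutions when $y_1$ is large.* Call $(\ell,\boldsymbol\psi)$ a *seed* of $\mathbf y$ if $N_\ell\ge1$, $\boldsymbol\psi\in\boldsymbol\Theta_{\mathbf N^{(\ell)}}$ and

$$C_{\boldsymbol\psi}(d_k)=y_k\quad(k\ge3),\qquad C_{\boldsymbol\psi}(d_2)<y_2 .\tag{A.8}$$

By induction and (A.6), every $\mathbf y$ has at most $M_{\mathbf N}$ seeds.

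Fix a seed. For $\tilde{\boldsymbol\psi}$ near $\boldsymbol\psi$ and $t$ large, exactly one component of type $\ell$ takes the values

$$V=y_1+t-C_{\tilde{\boldsymbol\psi}}(d_1),\qquad v=y_2-C_{\tilde{\boldsymbol\psi}}(d_2)$$

at $d_1$ and $d_2$. Its rate tends to infinity with $t$, uniformly in $\tilde{\boldsymbol\psi}$. For $k\ge3$, its value at $d_k$ is

$$v\,(v/V)^{\lambda_k},\qquad\lambda_k=\frac{d_k^{c_\ell}-d_2^{c_\ell}}{d_2^{c_\ell}-d_1^{c_\ell}}>0,$$

which tends to zero in $C^1$ as a function of $\tilde{\boldsymbol\psi}$. Apply (P) to the equations

$$C_{\tilde{\boldsymbol\psi}}(d_k)+v(v/V)^{\lambda_k}=y_k,\qquad k\ge3,$$

whose limit has an invertible Jacobian by Theorem 2.1. We obtain a ball around $\boldsymbol\psi$ with the following property. For all large $t$, exactly one preimage of $\mathbf y+t\mathbf e_1$ consists of a point of this ball and one further component of type $\ell$.

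The further component has the largest rate, and the remaining components converge to $\boldsymbol\psi$. Distinct seeds therefore give distinct preimages for large $t$.

*Step 4: there are at least $M_{\mathbf N}$ solutions on $\mathcal C$.* Let $\mathbf y\in\mathcal C$. By induction, exactly $M_{\mathbf N}$ pairs $(\ell,\boldsymbol\psi)$ satisfy the equalities in (A.8). For such a pair, choose $\mathbf u\ne\mathbf 0$ with $u_1=0$ that touches the $K-1$ nodes of $\boldsymbol\psi$. By Lemma A.2 with $j=1$ and $\epsilon=0$, we may assume that $u_2>0$ and $P_1\ge0$. Then

$$0<\mathbf u^T\mathbf y=\sum_ku_k\big(y_k-C_{\boldsymbol\psi}(d_k)\big)=u_2\big(y_2-C_{\boldsymbol\psi}(d_2)\big),$$

so the pair is a seed. By Step 3, $\mathbf y+t\mathbf e_1$ has at least $M_{\mathbf N}$ preimages for large $t$. By Step 2, so does $\mathbf y$.

*Step 5: no solution is lost as $y_1$ increases.* Call $\mathbf y\in\mathbb R^{2K}$ *generic* if $(y_2,\dots,y_{2K})$ has no representation (A.7) with $a=2$ and

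$$2q+\mathbb 1_{\alpha>0}+\mathbb 1_{\tau>0}\le2K-2 .$$

The excluded vectors in $\mathbb R^{2K-1}$ lie in finitely many smooth images of sets of dimension at most $2K-2$. Hence almost every $\mathbf y$ is generic.

Let $\mathbf y$ be generic and suppose that $\boldsymbol\varphi(\boldsymbol\theta_n)=\mathbf y+t_n\mathbf e_1$. In Step 1 with $a=2$, either $q=K$, or $q=K-1$ and exactly one of $\alpha,\tau$ is positive. Each term of (A.7) then comes from exactly one component. Along a subsequence, one of the following therefore holds.

(I) The sequence $\boldsymbol\theta_n$ converges in $\boldsymbol\Theta_{\mathbf N}$.

(II) It converges in $\mathbb R^{2K}$ to a point with positive variances, one zero rate and $K-1$ distinct nodes.

(III) One component, of type $\ell$ say, has rate tending to infinity, and the others converge to a parameter $\boldsymbol\psi$ such that $(\ell,\boldsymbol\psi)$ is a seed.

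In cases (I) and (II), $t_n$ is bounded. In case (III), $t_n\to\infty$, because the value of the exceptional component at $d_2$ tends to $\tau>0$, and so its value at $d_1$ diverges.

Starting from any preimage of $\mathbf y$, solve

$$\dot{\boldsymbol\theta}(t)=\mathbf A(\boldsymbol\theta(t))^{-1}\mathbf e_1\tag{A.9}$$

in $\boldsymbol\Theta_{\mathbf N}$, on a maximal interval $[0,t^*)$. Then $\boldsymbol\varphi(\boldsymbol\theta(t))=\mathbf y+t\mathbf e_1$. We claim that $t^*=\infty$. Otherwise, along some sequence $t_n\uparrow t^*$, case (I) or (II) holds with a limit $\boldsymbol\theta^*$. Case (I) contradicts maximality.

In case (II), let the component with zero rate have type $\ell$ and variance $w$. The formula for $\boldsymbol\varphi$ is analytic on all of $\mathbb R^{2K}$, and $\mathbf A(\boldsymbol\theta^*)$ is still invertible. Indeed, a nonzero left null vector would touch $K-1$ nodes and satisfy $P_\ell(0)=P_\ell'(0)=0$, contrary to the last assertion of Lemma A.2. The solution of (A.9) therefore extends smoothly through $t^*$ in $\mathbb R^{2K}$, with $\boldsymbol\theta(t^*)=\boldsymbol\theta^*$.

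Let $s(t)$ be the rate that vanishes at $t^*$, and let $\mathbf u^T$ be the corresponding row of $\mathbf A(\boldsymbol\theta^*)^{-1}$. This vector touches the other $K-1$ nodes and satisfies $P_\ell(0)=0$ and $wP_\ell'(0)=1$. Lemma A.2 with $j=0$ and $\epsilon=1$ gives $u_1>0$. Thus $\dot s(t^*)=u_1>0$, which is impossible because $s(t)>0=s(t^*)$ for $t<t^*$. The claim follows.

*Step 6: the upper bound.* Suppose that some $\mathbf y$ has $M_{\mathbf N}+1$ distinct preimages. Since $\boldsymbol\varphi$ is a local diffeomorphism, so do all nearby vectors, and we may take $\mathbf y$ generic. By Step 5, these preimages give solutions of (A.9) on $[0,\infty)$. By uniqueness for differential equations, the solutions are distinct at every time.

Along a common sequence $t_n\to\infty$, each solution falls under case (III) and determines a seed. There are at most $M_{\mathbf N}$ seeds, so two solutions share one. The uniqueness in Step 3 makes them equal at $t_n$ for large $n$, a contradiction. This proves part 1 and, with Step 4, part 2. $\square$

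### A.4. Proof of Theorem 2.3

*Part 1.* Put $L=K-N_1$. By adding distances if necessary, we may assume that

$$m=m^*-1=4L+2N_1-1.$$

Let $t_k=d_k^{c_1}$ and $\kappa_\ell=c_\ell/c_1$. As a function of $t=d^{c_1}$, the logarithm of a component of type $\ell$ is an element $a-st^{\kappa_\ell}$ of the space $\mathcal V_\ell=\operatorname{span}\{1,t^{\kappa_\ell}\}$, with $s>0$. We construct $2K$ such functions, each with a sign, so that at every $t_k$ the maximum is attained by exactly two functions, of opposite signs.

First choose affine functions $f_1,\dots,f_{2N_1}$ with strictly increasing negative slopes such that

$$f_i(t_{2L+i})=f_{i+1}(t_{2L+i}),\qquad1\le i<2N_1 .$$

Give $f_i$ the sign $(-1)^{i}$, and put $f=\max_if_i$. At $t_{2L+i}$ the maximum is attained by $f_i$ and $f_{i+1}$ only. At the first $2L$ points it is attained by $f_1$ only, and at the last $2L$ points by $f_{2N_1}$ only.

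Split the first $2L$ points into $L$ consecutive pairs, and assign $N_\ell$ of the pairs to each type $\ell\ge2$. Do the same with the last $2L$ points. For a pair $\{t_k,t_{k+1}\}$ of type $\ell$, let $g\in\mathcal V_\ell$ agree with $f$ at these two points. Give $g$ the sign opposite to that of the affine function active there. If that affine function has slope $-\beta$, the rate of $g$ is

$$\beta\,\frac{t_{k+1}-t_k}{t_{k+1}^{\kappa_\ell}-t_k^{\kappa_\ell}}>0.\tag{A.10}$$

Since $\kappa_\ell>1$, the function $g$ is strictly concave. Outside $[t_k,t_{k+1}]$ it lies strictly below that affine function, and hence below $f$.

Let $\mathcal G$ consist of all the $f_i$ and all these functions $g$. It has the required property, and each sign is carried by exactly $N_\ell$ functions of type $\ell$. Functions of the same type and sign have distinct rates. For $\ell\ge2$, this follows from (A.10) and the strict convexity of $t^{\kappa_\ell}$.

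Attach to each $g\in\mathcal G$ an unknown correction $\eta_g$. It is zero for $f_1$, a constant for each other $f_i$, and an arbitrary element of $\mathcal V_\ell$ when $g$ has type $\ell\ge2$. There are $2N_1-1+4L=m$ real unknowns. Consider the $m$ equations

$$\sum_{g\in\mathcal G}\operatorname{sign}(g)\exp\big\{\Lambda\,(g(t_k)-f(t_k))+\eta_g(t_k)\big\}=0,\qquad k=1,\dots,m,\tag{A.11}$$

where $\operatorname{sign}(g)$ is the sign assigned above. As $\Lambda\to\infty$, the $k$th left side converges locally in $C^1$ to

$$e^{\eta_g(t_k)}-e^{\eta_{g'}(t_k)},$$

where $g$ and $g'$ are the positive and the negative maximizer at $t_k$. The limiting system is solved by $\boldsymbol\eta=\mathbf 0$, and its Jacobian there is invertible. Indeed, for a vector in its kernel, the middle $2N_1-1$ equations force all constant corrections to vanish. Each remaining correction then vanishes at two points and is therefore zero.

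By (P), the system (A.11) has a solution $\boldsymbol\eta(\Lambda)\to\mathbf 0$. For large $\Lambda$, the functions $\exp(\Lambda g+\eta_g)$ of positive sign are the components of some $\boldsymbol\theta\in\boldsymbol\Theta_{\mathbf N}$. Those of negative sign are the components of some $\boldsymbol\theta'\in\boldsymbol\Theta_{\mathbf N}$. Their rates of type $1$ differ, so $\boldsymbol\theta\ne\boldsymbol\theta'$. Multiplying (A.11) by $e^{\Lambda f(t_k)}$ gives $\boldsymbol\varphi(\boldsymbol\theta)=\boldsymbol\varphi(\boldsymbol\theta')$.

*Part 2.* Suppose that $\boldsymbol\varphi(\boldsymbol\theta)=\boldsymbol\varphi(\boldsymbol\theta')$ with $\boldsymbol\theta\ne\boldsymbol\theta'$. Subtracting gives a relation

$$\sum_{(\ell,s)}a_{\ell,s}\boldsymbol\gamma_\ell(s)=\mathbf 0\tag{A.12}$$

over a nonempty set of distinct nodes, with all $a_{\ell,s}\ne0$. Let $n_\ell\le2N_\ell$ be the number of these nodes of type $\ell$, and let $\ell_0$ be the smallest type present. Then

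$$m_0=n_{\ell_0}+2\sum_{\ell>\ell_0}n_\ell\le m^*\le m .$$

Keep only the first $m_0$ distances. Choose a nonzero $\mathbf u\in\mathbb R^{m_0}$ that touches all the nodes of type greater than $\ell_0$, and for which $P_{\ell_0}$ vanishes at all but one of the rates of type $\ell_0$. These are $m_0-1$ linear conditions. By (A.12), $P_{\ell_0}$ also vanishes at the remaining rate. Now (A.2) and (A.5) give $m_0\le Z(P_r)\le m_0-1$, a contradiction.

*Part 3.* It suffices to take $m=2K+1$. Let $\mathcal M$ be the set of pairs $(\boldsymbol\theta,\boldsymbol\theta')$ with $\boldsymbol\theta\ne\boldsymbol\theta'$ and $\boldsymbol\varphi(\boldsymbol\theta)=\boldsymbol\varphi(\boldsymbol\theta')$. The two members of such a pair cannot have the same nodes, because the corresponding $K$ vectors $\boldsymbol\gamma_\ell(s)$ are linearly independent by Theorem 2.1. Together they therefore have at least $K+1$ nodes, and by Lemma A.2 no nonzero $\mathbf u\in\mathbb R^{2K+1}$ touches them all.

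Thus $[\mathbf A(\boldsymbol\theta),-\mathbf A(\boldsymbol\theta')]$ has rank $2K+1$ on $\mathcal M$. Hence $\mathcal M$ is empty or a smooth manifold of dimension $4K-(2K+1)=2K-1$. Its projection to $\boldsymbol\Theta_{\mathbf N}\subset\mathbb R^{2K}$ has measure zero. $\square$

### A.5. Proof of Corollary 3.1

The covariance matrix at the sites is continuous in $\boldsymbol\theta$. It is positive definite, because every (S3) model is a scale mixture of (S2) models. By the law of large numbers for the sample covariance matrix, the average log-likelihood and the objective (3.1) converge in probability, uniformly on compact sets, to continuous limits. Each limit is optimized exactly where $\boldsymbol\varphi(\boldsymbol\theta)=\boldsymbol\varphi(\boldsymbol\theta_0)$. If $m\ge m^*$, this point is unique by Theorem 2.3, and consistency follows from Theorem 2.1 of Newey and McFadden (1994).

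If $m<m^*$, Theorem 2.3 gives two distinct parameters under which the data have the same law for every sample size. No estimator can converge in probability to both. $\square$
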